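\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Globally optimal decomposition of nearly exact transport data\\ via direct path reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the approximation of spatially periodic data by a sum of shifted modes, where modes, amplitudes, and paths are all unknown. Gradient-based solvers for this nonconvex problem need a good guess for the paths. We show how to compute one. Suppose that the data have an exact decomposition with smooth amplitudes and paths, distinct velocities, and suitably independent amplitudes and modes. Then, at an open dense set of times, the velocities are the characteristic roots of a differential equation whose coefficients form a null vector of a Gram matrix of the data. This holds for any number of reference frames, modes, and space dimensions. Next, let the data be close in $H^1(0,T;H^2)$ to an exact decomposition that satisfies further regularity and nondegeneracy conditions. We prove that gradient descent, started from the direct reconstruction, converges linearly to the global minimizer of the norm-constrained problem, which is unique up to symmetries. Under two additional generic conditions, the limit is also the global minimizer without any constraints. The admissible perturbation size depends on the exact decomposition and is not quantified.
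\end{abstract}

\section{Introduction}

The proper orthogonal decomposition (POD) approximates data $z(t,x)$ by a short sum of products $\alpha_j(t)\varphi_j(x)$. The underlying least-squares problem is nonconvex, yet a singular value decomposition solves it globally. For data dominated by transport, however, POD needs many terms, see the survey \cite{HPU}. The shifted POD \cite{RSSM,BSU20} therefore lets the modes move. It distributes them over $q$ reference frames and asks for
\begin{equation}\label{eq:intro}
\min\ \frac12\int_0^T\Big\|z(t,\cdot)-\sum_{\rho=1}^q\sum_{j=1}^{r_\rho}\alpha_{\rho,j}(t)\,\varphi_{\rho,j}\big(\cdot-p_\rho(t)\big)\Big\|^2\,\mathrm{d}t .
\end{equation}
Now the paths $p_\rho$ have to be found as well, and the singular value decomposition no longer provides the solution.

Most algorithms for \eqref{eq:intro} and its relaxations take the paths as given \cite{RSSM,Rei,KMZRS} or fit them in a separate step \cite{MBALK}. Black, Schulze, and Unger \cite{BSU21} treat the full problem. They prove that a minimizer exists under norm bounds, derive the gradient, and apply a quasi-Newton method with the bounds removed. Their initial paths are supplied by hand, and different choices lead to different local minima. The neural approach of \cite{ZBKMS} needs no initial paths but depends on its random seed: for two crossing waves, 6 of 17 seeds gave the desired decomposition. The same ansatz is fitted by alternating and greedy methods in chemometrics and imaging \cite{HHL,BM}. The recovery theory in \cite{LS} concerns a statistical model with a single frame.

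The closest precursor of our reconstruction comes from computer vision. A sum of rigid layers with constant velocities $c_\rho$ is annihilated by $\prod_\rho(\partial_t+c_\rho\cdot\nabla)$, so the velocities can be obtained from a null vector and the roots of a polynomial \cite{SM,MSB}, much as in Prony's method. Certain prescribed brightness changes are covered in \cite{SSMB}. This argument uses that the factors commute, which fails in general once the layers accelerate.

We are not aware of a method that has been proved to solve \eqref{eq:intro} globally for several frames with unknown paths. We give one for periodic data near an exact decomposition. The results are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:roots} identifies the velocities of exact data as characteristic roots of an equation that is found by linear algebra. It allows accelerating paths, varying amplitudes, and several modes per frame, under the smoothness and independence conditions of Assumption~\ref{ass:1}.
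\item Under the nondegeneracy conditions of Assumption~\ref{ass:2}, this yields a direct reconstruction of the whole decomposition (Proposition~\ref{prop:direct}). For small perturbations of the data in $H^1(0,T;H^2)$, gradient descent started from this reconstruction converges linearly (Theorem~\ref{thm:descent}).
\item Our main result, Theorem~\ref{thm:global}, states that the limit is the global minimizer of the constrained problem of \cite{BSU21}, and that it is unique up to symmetries. Under the generic Assumption~\ref{ass:3}, it is also optimal among all square-integrable modes and amplitudes and all measurable paths. No compactness is available in that class, since large terms may cancel.
\end{enumerate}
Combining an algebraic initialization with a local method is familiar from low-rank recovery, see for instance \cite{KMO}. The work here lies in finding the initialization and in excluding all distant competitors.

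\paragraph*{Notation}
The spatial domain is $(\R/2\pi\Z)^d$. The frequency set $\K$ is either $\Z^d$ or, for mean-free data and modes, $\Z^d\setminus\{0\}$. Frequencies $k$ are taken in $\K$. We write $\X^s$ for the real Sobolev space with spectrum in $\K$ and squared norm $\sum_k\langle k\rangle^{2s}|\hat v(k)|^2$, where $\langle k\rangle^2=1+|k|^2$, and we put $\X=\X^0$. The truncation of $v$ to $|k|\le N$ is $v_N\in\X_N$. We abbreviate $L^p(0,T;\X^s)$ by $L^p\X^s$. Norms without a subscript are $L^2$ norms, and adjoints refer to $L^2$ inner products. We set $F^+=(F^*F)^{-1}F^*$ and write $P^{[n]}$ for the homogeneous part of degree $n$ of a polynomial $P$. Constants hidden in $\lesssim$ may depend on the reference decomposition and on the choices $t_0,N,\omega$ made below.

\section{Preliminaries and problem formulation}

Fix the frame sizes $r_1,\dots,r_q\ge1$ and put
\[
r=\sum_\rho r_\rho,\qquad D=\sum_{\rho<\sigma}r_\rho r_\sigma .
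\]
Let $\T(p)v=v(\cdot-p)$. For a \emph{state} $\vartheta=(\alpha,p)\in\R^r\times\R^{dq}$ and modes $\varphi\in\X^r$, define
\[
\beta(\vartheta,\varphi)=\sum_{\rho,j}\alpha_{\rho,j}\T(p_\rho)\varphi_{\rho,j}.
\]
For $\vartheta$ in a bounded set and arbitrary increments $u=(a,b)$, Taylor's formula gives
\begin{align}
\|\beta(\vartheta+u,\varphi)-\beta(\vartheta,\varphi)\|_{\X^s}&\lesssim|u|\,\|\varphi\|_{\X^{s+1}},\label{eq:E1}\\
\|\beta(\vartheta+u,\varphi)-\beta(\vartheta,\varphi)-\partial_\vartheta\beta(\vartheta,\varphi)u\|&\lesssim|u|\,|b|\,\|\varphi\|_{\X^2}.\label{eq:E2}
\end{align}

A \emph{decomposition} is a pair $(\theta,\varphi)\in L^2(0,T;\R^{r+dq})\times\X^r$. Since paths matter only modulo $2\pi$, this includes all measurable paths. The cost functional in \eqref{eq:intro} is
\[
J_z(\theta,\varphi)=\tfrac12\|\beta(\theta,\varphi)-z\|^2 .
\]
The admissible set $\A_C$ of \cite{BSU21}, with $\X^1$ as mode space, consists of the decompositions for which all $\|\alpha_{\rho,j}\|$, $\|p_\rho\|_{H^1}$, and $\|\varphi_{\rho,j}\|_{\X^1}$ are at most $C$. The function $\beta(\theta,\varphi)$ is unchanged by the \emph{gauge transformations}
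\[
(\alpha_\rho,p_\rho,\varphi_\rho)\mapsto\big(B_\rho\alpha_\rho,\ p_\rho+b_\rho,\ B_\rho^{-\top}\T(-b_\rho)\varphi_\rho\big),\qquad B_\rho\in GL_{r_\rho}(\R),\quad b_\rho\in\R^d .
\]
Two decompositions are \emph{equivalent} if they agree up to a gauge transformation, a permutation of frames of equal size, and the addition of $2\pi\Z^d$-valued functions to the paths.

We call a smooth curve $\theta=(\alpha,p)$ \emph{regular} at $t$ if the velocities $\dot p_\rho(t)$ are pairwise distinct and, for every $\rho$, the Wronskian of $\alpha_{\rho,1},\dots,\alpha_{\rho,r_\rho}$ is nonzero at $t$. The Fourier coefficients of $z=\beta(\theta,\varphi)$ are
\begin{equation}\label{eq:fourier}
\hat z(t,k)=\sum_{\rho,j}f_{\rho,j}(t,\ii k)\,\hat\varphi_{\rho,j}(k),\qquad f_{\rho,j}(t,\xi)=\alpha_{\rho,j}(t)e^{-\xi\cdot p_\rho(t)} .
\end{equation}
Let $V(t;\xi)$ be the $(r+1)\times r$ matrix with entries
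\[
V_{m,(\rho,j)}=e^{\xi\cdot p_\rho}\partial_t^mf_{\rho,j}=(\partial_t-\xi\cdot\dot p_\rho)^m\alpha_{\rho,j},\qquad m=0,\dots,r .
\]
These are real polynomials in $\xi$. Let $W(t;\xi)$ be the determinant of the first $r$ rows, and put
\[
L(t;\tau,\xi)=\det\big[\,V(t;\xi)\ \big|\ (1,\tau,\dots,\tau^r)^\top\big].
\]

\begin{lemma}\label{lem:wronski}
If $\theta$ is regular at $t$, then $W$ has degree $D$, $L$ has degree $D+r$, and for some $c\ne0$
\[
W^{[D]}=c\prod_{\rho<\sigma}\big(\xi\cdot(\dot p_\rho-\dot p_\sigma)\big)^{r_\rho r_\sigma},\qquad
L^{[D+r]}=W^{[D]}\prod_\rho(\tau+\xi\cdot\dot p_\rho)^{r_\rho}.
\]
\end{lemma}

\begin{proof}
A constant change of basis within a frame multiplies $W$ and $L$ by the same nonzero number. We may thus assume that each Wronski matrix of the amplitudes is the identity at $t$. Put $\lambda_\rho=-\xi\cdot\dot p_\rho(t)$. By Leibniz' rule, $V_{m,(\rho,j)}$ equals $\binom{m}{j-1}\lambda_\rho^{m-j+1}$ plus terms of degree less than $m-j+1$. Hence $W$ has degree at most $\binom r2-\sum_\rho\binom{r_\rho}2=D$, and $W^{[D]}$ is the confluent Vandermonde determinant $\prod_{\rho<\sigma}(\lambda_\sigma-\lambda_\rho)^{r_\rho r_\sigma}$. The same computation with an additional simple node $\tau$ gives the formula for $L$.
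\end{proof}

Call a periodic distribution \emph{thin} if it is annihilated by $w(\partial_x)$ for some real polynomial $w\ne0$. Thin distributions form a vector space. For $d=1$ they are the trigonometric polynomials. The next lemma, in the spirit of Borel's theorem on sums of exponentials, says that different frames can cancel only in thin terms.

\begin{lemma}\label{lem:separation}
Let finitely many smooth paths $p_\rho$ have pairwise distinct velocities at every point of an open interval. Let $y_\rho$ be smooth functions on this interval with values in a finite-dimensional space of distributions. If $\sum_\rho\T(p_\rho)y_\rho=0$, then $y_\rho(t)$ is thin for all $\rho$ and $t$.
\end{lemma}

\begin{proof}
The thin elements of a finite-dimensional space form a closed subspace, so it suffices to treat a dense set of times. Functions whose Wronskian vanishes on an interval are linearly dependent on some subinterval. Every interval therefore contains a subinterval on which each $y_\rho$ is either zero or of the form $\sum_ja_{\rho,j}(t)\psi_{\rho,j}$ with nonvanishing Wronskian. Let $W$ be the determinant formed with these amplitudes and paths. Differentiating \eqref{eq:fourier} and using Cramer's rule gives $W(t;\ii k)\hat\psi_{\rho,j}(k)=0$ for all $k$. By Lemma~\ref{lem:wronski}, $W(t;\cdot)\neq0$. Thus all $\psi_{\rho,j}$ are thin.
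\end{proof}

From now on, $(\theta^\star,\varphi^\star)$ is a fixed but unknown reference decomposition, and $z^\star=\beta(\theta^\star,\varphi^\star)$.

\begin{assumption}\label{ass:1}
(a) The curve $\theta^\star$ is $C^\infty$ and regular on some open interval $I\subseteq(0,T)$.

(b) For every $\rho$, the distributions $\partial_x^\mu\varphi^\star_{\rho,j}$, with $\mu\in\mathbb N_0^d$ and $j=1,\dots,r_\rho$, are linearly independent.
\end{assumption}

For $d=1$ and one mode per frame, (b) says that no mode is a trigonometric polynomial. Modes of different frames may coincide. The distributions in (b) are automatically independent modulo thin ones: if $w(\partial_x)\sum_jQ_j(\partial_x)\varphi^\star_{\rho,j}=0$ with $w\neq0$, then all $wQ_j$ vanish, and so do all $Q_j$.

\section{Main results}

\subsection{Direct reconstruction}

A \emph{relation} of $z$ at time $t$ is a real polynomial $P(\tau,\xi)=\sum_{m=0}^rP_m(\xi)\tau^m$ with
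\[
\sum_{m=0}^rP_m(\partial_x)\,\partial_t^mz(t)=0 .
\]
For given data, this is a linear system for the coefficients of $P$. Let $\mathcal N_l(t)$ be the space of relations of $z^\star$ at $t$ of total degree at most $l$. Let $I_0$ be the set of times in $I$ near which the dimensions of $\mathcal N_0,\dots,\mathcal N_{D+r}$ are constant. Unless stated otherwise, $V$, $W$, and $L$ now refer to $\theta^\star$. We write $L_0$ for $L$ divided by the greatest common divisor in $\R[\xi]$ of its coefficients with respect to $\tau$.

\begin{theorem}\label{thm:roots}
Let Assumption~\ref{ass:1} hold. Then $I_0$ is open and dense in $I$. For $t\in I_0$, the nonzero relation of $z^\star$ of least total degree is unique up to a scalar factor and equals $L_0$. Its degree $n$ is locally constant, satisfies $n\le D+r\le r(r+1)/2$, and
\begin{equation}\label{eq:symbol}
L_0^{[n]}(t;\tau,\xi)=w(t;\xi)\prod_{\rho=1}^q\big(\tau+\xi\cdot\dot p^\star_\rho(t)\big)^{r_\rho},
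\end{equation}
where $w$ divides $W^{[D]}$. Near each $t_0\in I_0$, the same statements hold for $z^\star_N$ if $N$ is sufficiently large.
\end{theorem}

\begin{proof}
Each frequency imposes linear equations on $P$ that depend smoothly on $t$. At any fixed time, finitely many of them determine $\mathcal N_l$. Hence $\dim\mathcal N_l$ is upper semicontinuous, and $I_0$ is open and dense.

Let $t_0\in I_0$, and let $N$ be so large that the frequencies $|k|\le N$ determine $\mathcal N_l(t_0)$ for $l\le D+r$. For $t$ near $t_0$, the solution space of these equations contains $\mathcal N_l(t)$ and has dimension at most $\dim\mathcal N_l(t_0)$. The two spaces therefore agree. In particular, $\mathcal N_l(t)$ is the kernel of a smooth matrix of constant rank, and each of its elements extends locally to a smooth family $P(t;\cdot)$ of relations.

For such a family put $Q_{\rho,j}=\sum_mP_mV_{m,(\rho,j)}$. By \eqref{eq:fourier},
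\begin{equation}\label{eq:PQ}
\sum_mP_m(t;\partial_x)\partial_t^mz^\star=\sum_\rho\T(p^\star_\rho)\sum_jQ_{\rho,j}(t;\partial_x)\varphi^\star_{\rho,j}.
\end{equation}
The left side vanishes. By Lemma~\ref{lem:separation} each inner sum is thin, and Assumption~\ref{ass:1}(b) gives $Q_{\rho,j}=0$. Conversely, $P$ is a relation whenever all $Q_{\rho,j}$ vanish. Up to degree $D+r$, the relations are thus the polynomial rows $(P_0,\dots,P_r)$ in the left kernel of $V$.

Since $W\ne0$, this kernel is one-dimensional over $\R(\xi)$, and it contains the coefficient row of $L$. By unique factorization, its polynomial elements are the $\R[\xi]$-multiples of $L_0$. The degree $n$ is the least $l$ with $\mathcal N_l\ne\{0\}$, so it is locally constant. Finally, the common divisor removed from $L$ divides the coefficient $W$ of $\tau^r$. Comparing parts of highest degree with Lemma~\ref{lem:wronski} gives \eqref{eq:symbol}.
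\end{proof}

To recover the modes and to leave the interval $I$, we need further conditions. Put
\[
\HH=H^1(0,T;\R^{r+dq}),\qquad\DD=H^1(0,T;\X^2).
\]

\begin{assumption}\label{ass:2}
We have $\theta^\star\in\HH$ and $\varphi^\star\in(\X^3)^r$, and the following holds.

(a) The map $\Lambda(t)=\partial_\vartheta\beta(\theta^\star(t),\varphi^\star)$ is injective for every $t\in[0,T]$.

(b) There is $t_0\in I_0$ such that $W(t_0;\ii k)\ne0$ for all $k\in\K$, and such that for $\rho\ne\sigma$ the derivatives of $p^\star_\rho-p^\star_\sigma$ of orders $1,\dots,d$ at $t_0$ are linearly independent.
\end{assumption}

In particular $z^\star\in\DD$. Part (a) says that the mass matrix of the reduced model of \cite{BSU20} is invertible. The condition on the paths in (b) is automatic for $d=1$. For $d\ge2$ it excludes straight relative motion. Outside $I$, the velocities may coincide and the paths need only lie in $H^1$.

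\begin{lemma}\label{lem:snapshot}
Under Assumption~\ref{ass:2} there are $b_0,\eps_0>0$ such that
\[
\|\beta(\vartheta+u,\psi)-\beta(\vartheta,\psi)\|\gtrsim|u|
\]
whenever $\operatorname{dist}(\vartheta,\theta^\star([0,T]))\le\eps_0$, $\|\psi-\varphi^\star\|_{\X^1}\le\eps_0$, and $u=(a,b)$ with $|b|_\infty\le b_0$.
\end{lemma}

\begin{proof}
For $\psi=\varphi^\star$ this follows from part (a), the compactness of $[0,T]$, and \eqref{eq:E2}. By \eqref{eq:E1}, replacing $\varphi^\star$ by $\psi$ changes the left side by $O(\eps_0|u|)$.
\end{proof}

Fix $t_0$ as in Assumption~\ref{ass:2}, the degree $n$ at $t_0$, and $N$ as in Theorem~\ref{thm:roots} with $\|\varphi^\star_N-\varphi^\star\|_{\X^1}<\eps_0$. Fix also $\omega\in\R^d$ such that the numbers $\omega\cdot\dot p^\star_\rho(t_0)$ are distinct, as is the case for almost every $\omega$. After a gauge transformation, $p^\star(t_0)=0$ and the Wronski matrices of the $\alpha^\star_\rho$ are the identity at $t_0$.

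The \emph{direct method} takes data $z$ and a smooth $\X_N$-valued approximation $y$ of $z_N$ near $t_0$. It consists of the following steps, the first three of which are carried out for $t$ near $t_0$.
\begin{enumerate}
\item Form the Gram matrix of the functions $\partial_t^m\partial_x^\mu y(t)$ with $m\le r$ and $m+|\mu|\le n$. Take a unit eigenvector for its smallest eigenvalue as the coefficient vector of $P(t;\tau,\xi)$.
\item For $\xi$ near $\omega$, group the roots of $\tau\mapsto P^{[n]}(t;\tau,\xi)$ into $q$ clusters of sizes $r_\rho$, with means $\lambda_\rho(t,\xi)$. Set $\dot p_\rho(t)=-\nabla_\xi\lambda_\rho(t,\omega)$ and $p_\rho(t_0)=0$.
\item Equate to zero the coefficient of $s^{n-r_\rho}$ in
\begin{equation}\label{eq:amp}
\sum_mP_m(t;s\omega)\,(\partial_t-s\,\omega\cdot\dot p_\rho)^ma .
\end{equation}
This is a linear differential equation for $a$. Let $\alpha_{\rho,1},\dots,\alpha_{\rho,r_\rho}$ be its solutions whose Wronski matrix at $t_0$ is the identity.
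\item For each $|k|\le N$, solve $\sum_{\rho,j}\partial_t^mf_{\rho,j}(t_0,\ii k)\hat\psi_{\rho,j}(k)=\partial_t^m\hat y(t_0,k)$, $0\le m<r$. This defines $\psi\in\X_N^r$.
\item Solve $\dot\theta^0=\partial_\vartheta\beta(\theta^0,\psi)^+\,\partial_tz_N$ on $[0,T]$ with $\theta^0(t_0)=(\alpha(t_0),0)$.
\end{enumerate}
We call $(\partial_t^my(t_0))_{m\le3r}$ the \emph{jet} of $y$ at $t_0$.

\begin{proposition}\label{prop:direct}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Up to the labeling of the frames, the following is true.
\begin{enumerate}
\item[(i)] For $z=z^\star$ and $y=z^\star_N$, the method returns $\psi=\varphi^\star_N$ and $\theta^0=\theta^\star$.
\item[(ii)] The output $\psi$ is a smooth function of the jet of $y$ in a neighborhood of the jet of $z^\star_N$.
\item[(iii)] Let $y$ be the least-squares polynomial of degree $3r$ for $z_N$ on $[t_0-h,t_0+h]$. Then
\[
\|\theta^0-\theta^\star\|_\HH\lesssim h+h^{-3r}\|z-z^\star\|_\DD ,
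\]
and the method is well defined, whenever the right side is sufficiently small.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Theorem~\ref{thm:roots}, zero is a simple eigenvalue in step~1, and $P$ is a scalar multiple of $L_0$. The choice of $\omega$ gives $w(t_0;\omega)\ne0$. So step~2 returns $p^\star$ by \eqref{eq:symbol}.

In \eqref{eq:amp}, the factor of $a^{(l)}$ has degree at most $n-l$ in $s$, and its coefficient of $s^{n-l}$ is $\partial_\tau^lP^{[n]}(t;-\omega\cdot\dot p_\rho,\omega)/l!$. The root $-\omega\cdot\dot p_\rho$ has multiplicity exactly $r_\rho$. Hence the equation in step~3 has order $r_\rho$ and a nonzero leading coefficient. Since $P$ lies in the left kernel of $V$, the whole expression \eqref{eq:amp} vanishes for $a=\alpha^\star_{\rho,j}$. Thus step~3 returns $\alpha^\star$.

The systems in step~4 have determinants $W(t_0;\ii k)\neq0$ and are solved by $\varphi^\star_N$. By Lemma~\ref{lem:snapshot}, the pseudoinverse in step~5 is smooth near $\theta^\star([0,T])\times\{\varphi^\star_N\}$. By the chain rule, the unique solution is $\theta^\star$.

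(ii) Eigenvectors of simple eigenvalues and means of separated root clusters depend smoothly on the matrix and the polynomial, respectively. So $P(t)$ and $\dot p(t)$ are smooth functions of the derivatives of $y$ at $t$ up to order $r$. The equation in step~3 involves derivatives of $y$ up to order $2r$, and its leading coefficient stays nonzero. Step~4 needs fewer than $r$ derivatives of this equation, and its matrices stay invertible.

(iii) Compare $y$ with the Taylor polynomial of $z^\star_N$ and rescale to $[-1,1]$. This shows that the jets of $y$ and $z^\star_N$ differ by $O(h+h^{-3r}\|z-z^\star\|_\DD)$. By (ii), the same bound holds for $\psi-\varphi^\star_N$. Gronwall's inequality in step~5 gives it for $\|\theta^0-\theta^\star\|_{L^\infty}$. The differential equation then gives it for $\|\dot\theta^0-\dot\theta^\star\|$.
\end{proof}

\subsection{Convergence of the gradient iteration}

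Assumptions~\ref{ass:1} and~\ref{ass:2} are in force for the rest of this section. We eliminate the modes by variable projection \cite{GP}. The operator $F(\theta)=\beta(\theta,\cdot)\colon\X^r\to L^2\X$ acts on each frequency separately, through
\[
F_k(\theta)\colon\mathbb C^r\to L^2(0,T;\mathbb C),\qquad c\mapsto\sum_{\rho,j}c_{\rho,j}f_{\rho,j}(\cdot,\ii k).
\]

\begin{lemma}\label{lem:gram}
For $\theta$ near $\theta^\star$ in $\HH$, we have $\|F_k(\theta)c\|\gtrsim|c|$ uniformly in $k$ and $\theta$.
\end{lemma}

\begin{proof}
Otherwise $F_{k_\nu}(\theta^\nu)c^\nu\to0$ for some $\theta^\nu\to\theta^\star$ and unit vectors $c^\nu\to c$. A constant subsequence of $(k_\nu)$ would contradict $W(t_0;\ii k)\neq0$. So we may assume $|k_\nu|\to\infty$ and $k_\nu/|k_\nu|\to\kappa$. By Assumption~\ref{ass:2}(b), there is an interval in $I$ on which none of the functions $\kappa\cdot(\dot p^\star_\rho-\dot p^\star_\sigma)$, $\rho\ne\sigma$, vanishes. Take a smooth $\zeta\ge0$, $\zeta\neq0$, with compact support in it, and expand $\int\zeta|F_{k_\nu}(\theta^\nu)c^\nu|^2$.

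A term coupling two frames has the form $\int a_\nu e^{-\ii|k_\nu|\chi_\nu}$. Here $a_\nu$ converges uniformly to a smooth function $a$ supported in $\operatorname{supp}\zeta$, and $\chi_\nu\to\chi=\kappa\cdot(p^\star_\rho-p^\star_\sigma)$ in $H^1$. Up to $o(1)$, the term equals $\int(a/\dot\chi)\,\dot\chi_\nu e^{-\ii|k_\nu|\chi_\nu}$, which is $O(1/|k_\nu|)$ by integration by parts. The remaining terms converge to $\sum_\rho\int\zeta|\sum_jc_{\rho,j}\alpha^\star_{\rho,j}|^2$. This is positive by regularity, a contradiction.
\end{proof}

For $\theta$ near $\theta^\star$, the unique optimal modes are therefore $\Phi(\theta,z)=F(\theta)^+z$. From $\Phi-\varphi^\star=F(\theta)^+(z-\beta(\theta,\varphi^\star))$ and \eqref{eq:E1} we get
\begin{equation}\label{eq:Phi}
\|\Phi(\theta,z)-\varphi^\star\|_{\X^2}\lesssim\|\theta-\theta^\star\|_\HH+\|z-z^\star\|_\DD .
\end{equation}
The $L^2$ gradient of $J_z$ with respect to amplitudes and paths, as computed in \cite{BSU21} and evaluated at these modes, is
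\[
g(\theta,z)(t)=\partial_\vartheta\beta(\theta(t),\Phi)^*R(t),\qquad R=F(\theta)\Phi-z .
\]
We study the iteration
\begin{equation}\label{eq:descent}
\theta^{m+1}=\theta^m-\eta\,g(\theta^m,z).
\end{equation}

Let $\Pi(\theta)$ be the $L^2$-orthogonal projector onto the \emph{gauge directions} $(B_\rho\alpha_\rho,b_\rho)_\rho$, where $B_\rho$ and $b_\rho$ are arbitrary constant matrices and vectors. Near $\theta^\star$ it is continuous in $\theta$ as an operator from $L^2$ to $\HH$. The derivative $\partial_\vartheta\beta(\theta,\Phi)$ maps gauge directions into the range of $F(\theta)$, which is orthogonal to $R$. Hence
\begin{equation}\label{eq:gaugegrad}
\Pi(\theta)g(\theta,z)=0 .
\end{equation}
Write $F=F(\theta^\star)$ and $\Pi=\Pi(\theta^\star)$. We call $\theta$ \emph{normalized} if $\Pi(\theta-\theta^\star)=0$. Every $\theta$ that is $L^2$-close to $\theta^\star$ is normalized by a gauge transformation within $O(\|\theta-\theta^\star\|)$ of the identity. Indeed, take $B_\rho=(\int\alpha^\star_\rho\alpha_\rho^{\star\top})(\int\alpha_\rho\alpha_\rho^{\star\top})^{-1}$, and let $b_\rho$ be the mean of $p^\star_\rho-p_\rho$.

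\begin{lemma}\label{lem:coercive}
The operator $A=\Lambda^*(1-FF^+)\Lambda+\Pi$ is coercive on $L^2(0,T;\R^{r+dq})$. It differs from multiplication by $M(t)=\Lambda(t)^*\Lambda(t)$ by a bounded operator from $L^2$ to $\HH$. Moreover, for $\theta$ near $\theta^\star$ in $\HH$,
\begin{equation}\label{eq:coercive}
\|\Lambda u+F(\theta)v\|+\|\Pi u\|\gtrsim\|u\|+\|v\|\qquad\text{for all }u\in L^2,\ v\in\X^r .
\end{equation}
\end{lemma}

\begin{proof}
The entries of $\Lambda^*Fv$ are sums of products of amplitudes with $\langle v_{\sigma,l},\T(p^\star_\rho-p^\star_\sigma)\partial_x^\mu\varphi^\star_{\rho,j}\rangle$, $|\mu|\le1$. So $\Lambda^*F\colon\X^r\to\HH$ is bounded, and hence so is $A-M\colon L^2\to\HH$. Thus $A$ is nonnegative and a compact perturbation of the coercive operator $M$. For coercivity it suffices to prove injectivity.

Let $Au=0$. Then $\Pi u=0$ and $\Lambda u+Fv=0$ for some $v\in\X^r$. Truncating to $|k|\le N$ and solving for $u=(a,b)$ shows that $u$ is smooth on $I$. By Lemma~\ref{lem:separation}, the distribution
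\[
\sum_j\big(a_{\rho,j}(t)\varphi^\star_{\rho,j}-\alpha^\star_{\rho,j}(t)\,b_\rho(t)\cdot\nabla\varphi^\star_{\rho,j}+\alpha^\star_{\rho,j}(t)v_{\rho,j}\big)
\]
is thin for every $\rho$ and $t\in I$. Apply linear functionals that vanish on thin distributions and are dual to the modes of frame $\rho$ and their first derivatives. On $I$ we obtain $a_\rho=B_\rho\alpha^\star_\rho$ and $b_{\rho,l}\,\alpha^\star_\rho=B_{\rho,l}\,\alpha^\star_\rho$ for $l=1,\dots,d$, with constant matrices. Since $\alpha^\star_\rho(t)\ne0$, the continuous function $b_{\rho,l}$ takes its values among the eigenvalues of $B_{\rho,l}$ and is constant.

So $u$ agrees on $I$ with a gauge direction $u_0$. Write $\Lambda u_0=Fv_0$. Then $F(v+v_0)=0$ on $I$, and $v=-v_0$ by Assumption~\ref{ass:2}(b). It follows that $\Lambda(u-u_0)=0$ on $(0,T)$. Hence $u=u_0=\Pi u=0$.

For \eqref{eq:coercive}, note that by Lemma~\ref{lem:gram} the projectors $F_kF_k^+$ at $\theta$ and at $\theta^\star$ differ by $O(\langle k\rangle\|\theta-\theta^\star\|_\HH)$. As $\Lambda\colon L^2\to L^2\X^1$ is bounded,
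\[
\|\Lambda u+F(\theta)v\|\ge\|(1-F(\theta)F(\theta)^+)\Lambda u\|\ge\|(1-FF^+)\Lambda u\|-O(\|\theta-\theta^\star\|_\HH)\|u\| .
\]
The coercivity of $A$ now bounds $\|u\|$, and Lemma~\ref{lem:gram} then bounds $\|v\|$.
\end{proof}

\begin{theorem}\label{thm:descent}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $h,\eta>0$ be sufficiently small. Then there is $\delta_0>0$ such that the following holds whenever $\delta=\|z-z^\star\|_\DD\le\delta_0$. The iteration \eqref{eq:descent}, started at the curve $\theta^0$ of Proposition~\ref{prop:direct}(iii), converges linearly in $\HH$. Its normalized limit $\bar\theta$ and the modes $\bar\varphi=\Phi(\bar\theta,z)$ satisfy
\begin{equation}\label{eq:limit}
g(\bar\theta,z)=0,\qquad\|\bar\theta-\theta^\star\|_\HH+\|\bar\varphi-\varphi^\star\|_{\X^2}\lesssim\delta .
\end{equation}
\end{theorem}

\begin{proof}
We first check the smoothness of $g$. On bounded subsets of $\HH$, the $l$-th Fr\'echet derivative of $\theta\mapsto f_{\rho,j}(\cdot,\ii k)$ is $O(\langle k\rangle^l)$ in $L^\infty$ and $O(\langle k\rangle^{l+1})$ in $H^1$. By Lemma~\ref{lem:gram}, that of $F_k(\theta)^+$ is $O(\langle k\rangle^l)$ near $\theta^\star$. The contribution of frequency $k$ to $g$ is an $\HH$-valued quadratic form in $\hat z(\cdot,k)\in H^1$. By the product rule, its $l$-th derivative in $\theta$ is $O(\langle k\rangle^{l+2})$; one extra power comes from $\partial_\vartheta$ and one from the time derivative. For $l\le2$ these bounds are summable against data in $\DD$. Thus $g\colon\HH\times\DD\to\HH$ and $\partial_\theta g$ are Lipschitz continuous near $(\theta^\star,z^\star)$.

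At this point $R=0$. Differentiating $F(\theta)^*R=0$ gives $\partial_\theta R=(1-FF^+)\Lambda$. Hence
\[
g(\theta^\star,z^\star)=0,\qquad\partial_\theta g(\theta^\star,z^\star)=A-\Pi .
\]

Next we show that $1-\eta A$ is a contraction on $\HH$ in a suitable norm. Choose $\gamma>0$, and then $\eta$ so small, that the spectra of $A$ and of all $M(t)$ lie in $[\gamma,1/\eta]$. Then $\|(1-\eta A)u\|\le(1-\eta\gamma)\|u\|$. We have $M\in H^1$, and $\|u\|_{L^\infty}\le\eps\|\dot u\|+C_\eps\|u\|$ for every $\eps>0$. Together with Lemma~\ref{lem:coercive}, this gives a constant $C_1$ with
\[
\big\|\tfrac{\mathrm d}{\mathrm dt}(1-\eta A)u\big\|
\le\|(1-\eta M)\dot u\|+\eta\|\dot Mu\|+\eta\|(A-M)u\|_\HH
\le\big(1-\tfrac{\eta\gamma}2\big)\|\dot u\|+\eta C_1\|u\| .
\]
In the norm $\|u\|_*=\|u\|+\frac{\gamma}{2C_1}\|\dot u\|$, the contraction factor is thus at most $1-\eta\gamma/2$.

Let $g^m=g(\theta^m,z)$, and let $G^m$ be the mean of $\partial_\theta g(\cdot,z)$ over the segment from $\theta^m$ to $\theta^{m+1}$. By \eqref{eq:gaugegrad},
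\[
g^{m+1}=(1-\eta A)g^m+\eta(A-\Pi-G^m)g^m+\eta\big(\Pi-\Pi(\theta^m)\big)g^m .
\]
For small $\delta$, and as long as the iterates stay in a small fixed ball around $\theta^\star$, it follows that $\|g^{m+1}\|_*\le(1-\eta\gamma/4)\|g^m\|_*$. The total length of the steps is then at most $4\|g^0\|_*/\gamma\lesssim\|\theta^0-\theta^\star\|_\HH+\delta$. By Proposition~\ref{prop:direct}(iii), this is as small as we wish if we choose first $h$ and then $\delta_0$. By induction the iterates stay in the ball, and they converge linearly to a zero of $g(\cdot,z)$.

Gauge transformations preserve such zeros. For the normalized one,
\[
0=g(\bar\theta,z)=A(\bar\theta-\theta^\star)+O(\|\bar\theta-\theta^\star\|_\HH^2+\delta).
\]
The contraction property makes $A$ invertible on $\HH$. This and \eqref{eq:Phi} prove \eqref{eq:limit}.
\end{proof}

\subsection{Global optimality}

For the problem without constraints we use two more conditions.

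\begin{assumption}\label{ass:3}
(a) At $t_0$ we have $n=D+r$, that is, the coefficients of $L$ have no common factor.

(b) For every $p\in\R^{dq}$, the functions $\T(p_\rho)\varphi^\star_{\rho,j}$ are linearly independent. For every $t\in[0,T]$, the only solution of $\beta(\vartheta,\varphi^\star)=z^\star(t)$ is $\theta^\star(t)$, with paths taken modulo $2\pi$.
\end{assumption}

Under (b), Lemma~\ref{lem:snapshot} holds with $b_0=4$ and a smaller $\eps_0$. Indeed, let $\psi=\varphi^\star$, and let $|b|_\infty\le4$ be bounded away from zero. For large $|a|$ the inequality follows from the linear independence, which is uniform in $p$ by compactness. For bounded $|a|$ it follows from the uniqueness and compactness. The passage to other $\psi$ is unchanged.

The next lemma locates all good approximations of $z^\star$. Without norm bounds, the competitors need not have a convergent subsequence a priori, as is well known for tensor approximation \cite{dSL}. We get around this by applying the direct method to the competitors themselves.

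\begin{lemma}\label{lem:localize}
Let $\beta(\theta^\nu,\varphi^\nu)\to z^\star$ in $L^2\X$. Suppose that (a) all $(\theta^\nu,\varphi^\nu)$ lie in a fixed set $\A_C$, or that (b) Assumption~\ref{ass:3} holds. After passing to a subsequence and to equivalent decompositions, $\theta^\nu\to\theta^\star$ in $L^2$ and $\limsup_\nu\operatorname{ess\,sup}_t|p^\nu-p^\star|_\infty<b_0$.
\end{lemma}

\begin{proof}
It suffices to achieve the bound on the paths together with $\varphi^\nu_N\to\varphi^\star_N$, because Lemma~\ref{lem:snapshot} then gives
\[
\|\theta^\nu-\theta^\star\|\lesssim\|\beta(\theta^\nu,\varphi^\nu_N)-\beta(\theta^\star,\varphi^\nu_N)\|\to0 .
\]

(a) Along a subsequence, the amplitudes converge weakly, the paths uniformly, and the modes in $\X$. The limit is an exact decomposition of $z^\star$ with continuous paths. By Lemma~\ref{lem:exact} in the appendix, one fixed gauge transformation and permutation turn its paths into $p^\star$ and its truncated modes into $\varphi^\star_N$.

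(b) The bound on the paths holds after reduction modulo $2\pi$, since $\pi<4=b_0$. Put $m=3r$ and choose positive $h_\nu\to0$ with $\|\beta(\theta^\nu,\varphi^\nu)-z^\star\|^2\le h_\nu^{2m+3}$. Substitute $t=t_0+h_\nu s$. By Chebyshev's inequality, the error at time $t$ is at most $h_\nu^{m+1}$ on a set of $s\in[-1,1]$ of measure at least one. On this set, $\beta(\theta^\nu,\varphi^\nu_N)$ is within $O(h_\nu^{m+1})$ of the Taylor polynomial of $z^\star_N$ of degree $m$.

Apply Lemma~\ref{lem:selection} in the appendix and undo the substitution. We obtain times $t_\nu\to t_0$ and polynomial curves $\vartheta^\nu$, regular at $t_\nu$, such that the jet of $y^\nu=\beta(\vartheta^\nu,\varphi^\nu_N)$ at $t_\nu$ differs by $O(h_\nu)$ from the jet of $z^\star_N$ at $t_0$. Run steps~1--4 on $y^\nu$ at $t_\nu$. By Proposition~\ref{prop:direct}, the outputs satisfy $\psi^\nu\to\varphi^\star_N$.

It remains to identify $\psi^\nu$ for large $\nu$. The determinant $L^\nu$ formed with $\vartheta^\nu$ is a nonzero relation of $y^\nu$ of degree $D+r$, which equals $n$ by Assumption~\ref{ass:3}(a). The smallest eigenvalue in step~1 is simple, so $P$ is a scalar multiple of $L^\nu$. By Lemma~\ref{lem:wronski}, each of the $q$ frames of $\vartheta^\nu$ contributes one root in step~2, whose multiplicity is the size of the frame. All $q$ clusters are nonempty, so frames and clusters correspond one to one, with equal sizes. As in the proof of Proposition~\ref{prop:direct}(i), steps~2--4 return $(\vartheta^\nu,\varphi^\nu_N)$ up to a permutation and a gauge transformation. Applying these to $(\theta^\nu,\varphi^\nu)$ gives $\varphi^\nu_N=\psi^\nu\to\varphi^\star_N$.
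\end{proof}

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $(\bar\theta,\bar\varphi)$ be the decomposition computed from $z$ in Theorem~\ref{thm:descent}.
\begin{enumerate}
\item[(a)] For every sufficiently large $C$ there is $\delta_C>0$ such that, if $\|z-z^\star\|_\DD\le\delta_C$, then $(\bar\theta,\bar\varphi)$ minimizes $J_z$ over $\A_C$.
\item[(b)] If Assumption~\ref{ass:3} holds as well, there is $\delta_\infty>0$ such that, if $\|z-z^\star\|_\DD\le\delta_\infty$, then $(\bar\theta,\bar\varphi)$ minimizes $J_z$ over all decompositions.
\end{enumerate}
In both cases, every minimizer is equivalent to $(\bar\theta,\bar\varphi)$.
\end{theorem}

\begin{proof}
By \eqref{eq:limit}, $(\bar\theta,\bar\varphi)\in\A_C$ for large $C$. Consider a sequence of data $z$ with $\delta=\|z-z^\star\|_\DD\to0$, and a sequence of decompositions $(\theta,\varphi)$ as in Lemma~\ref{lem:localize}. We omit the sequence index. Apply that lemma and normalize $\theta$. Then $u=(a,b)=\theta-\bar\theta$ satisfies $\Pi u=0$, $|b|_\infty\le b_0$, and $\ell=\|u\|\to0$. We claim that eventually
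\begin{equation}\label{eq:growth}
J_z(\theta,\varphi)-J_z(\bar\theta,\bar\varphi)\gtrsim\ell^2 .
\end{equation}
This is clear for $\ell=0$, so let $\ell>0$. Put
\[
\bar F=F(\bar\theta),\qquad\bar R=\beta(\bar\theta,\bar\varphi)-z,\qquad S=\beta(\theta,\bar\varphi)-\beta(\bar\theta,\bar\varphi).
\]
By \eqref{eq:E1} and \eqref{eq:limit}, $\|\bar R\|_{L^\infty\X^1}\lesssim\delta$ and $\|S\|_{L^2\X^1}\lesssim\ell$.

We first show that
\begin{equation}\label{eq:nonlinear}
\|S+\bar Fv\|\gtrsim\ell+\|v\|\qquad\text{for all }v\in\X^r .
\end{equation}
The set $E=\{t:|b(t)|>\sqrt\ell\}$ has measure at most $\ell$, so $\|1_E\bar Fv\|=o(1)\|v\|$. Lemma~\ref{lem:snapshot} gives
\[
\|1_Eu\|\lesssim\|S+\bar Fv\|+o(1)\|v\| .
\]
Let $u'=u-1_Eu$. By \eqref{eq:E2} and \eqref{eq:limit}, $S$ differs from $\Lambda u'$ outside $E$ by $o(\ell)$ in $L^2$. The gauge directions are bounded functions, so $\|\Pi u'\|=\|\Pi1_Eu\|=o(\ell)$. Now \eqref{eq:coercive} at $\bar\theta$ gives
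\[
\|u'\|+\|v\|\lesssim\|S+\bar Fv\|+o(1)(\ell+\|v\|).
\]
Adding the two estimates proves \eqref{eq:nonlinear}.

We have no bound on the high frequencies of $\varphi$, and we therefore cut them off. Let
\[
K=(\delta+\ell)^{1/2}/\ell,\qquad v=(\varphi-\bar\varphi)_K,\qquad e=\beta(\theta,v)-\beta(\bar\theta,v).
\]
Then $K\to\infty$ and $K\ell\to0$. By \eqref{eq:E1}, $\|e\|\lesssim K\ell\|v\|$ and $\|e\|_{L^2\X^{-1}}\lesssim\ell\|v\|$. The residual of $(\theta,\bar\varphi+v)$ is $\bar R+\Delta$ with $\Delta=S+\bar Fv+e$, and \eqref{eq:nonlinear} gives $\|\Delta\|\gtrsim\ell+\|v\|$. Since $\bar\varphi=\Phi(\bar\theta,z)$ and $g(\bar\theta,z)=0$, the residual $\bar R$ is orthogonal to $\bar Fv$ and to $\partial_\vartheta\beta(\bar\theta,\bar\varphi)u$. With \eqref{eq:E2} we obtain $|\langle\bar R,\Delta\rangle|\lesssim\delta(\ell^2+\ell\|v\|)$. Hence
\[
J_z(\theta,\bar\varphi+v)-J_z(\bar\theta,\bar\varphi)=\tfrac12\|\Delta\|^2+\langle\bar R,\Delta\rangle\gtrsim\ell^2 .
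\]
For $|k|\le K$, the residuals of $(\theta,\bar\varphi+v)$ and $(\theta,\varphi)$ agree. For $|k|>K$, the former agrees with $\bar R+S$. These frequencies thus contribute at most $O(K^{-2}(\delta+\ell)^2)=o(\ell^2)$ to $J_z(\theta,\bar\varphi+v)$, and a nonnegative amount to $J_z(\theta,\varphi)$. This proves \eqref{eq:growth}.

If the theorem failed, there would be data with $\delta\to0$ and admissible competitors, not equivalent to $(\bar\theta,\bar\varphi)$, with $J_z(\theta,\varphi)\le J_z(\bar\theta,\bar\varphi)\lesssim\delta^2$. Then $\beta(\theta,\varphi)\to z^\star$, and \eqref{eq:growth} forces $\theta=\bar\theta$ along a subsequence. Lemma~\ref{lem:gram} gives $\varphi=\bar\varphi$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:stability}
Under Assumptions~\ref{ass:1}, \ref{ass:2}, and~\ref{ass:3}, every decomposition for which $\eps=\|\beta(\theta,\varphi)-z^\star\|$ is sufficiently small is equivalent to one with $\|\theta-\theta^\star\|\lesssim\eps$.
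\end{corollary}

\begin{proof}
A sequence of counterexamples would contradict \eqref{eq:growth} with $z=z^\star$ and $\bar\theta=\theta^\star$.
\end{proof}

\section{Examples}

We first show that the conditions on the modes and amplitudes are generic.

\begin{proposition}\label{prop:generic}
Let $\theta^\star\in\HH$ be smooth and regular near a time $t_0$ at which the paths satisfy the condition in Assumption~\ref{ass:2}(b). Let $\alpha^\star_\rho(t)\ne0$ for all $\rho$ and $t$, and let $\varphi^\star\in(\X^3)^r$. Add random polynomials of degree $r$ to the amplitudes and random real Fourier series to the modes. Suppose that all coefficients are independent, have densities, and are so small that the stated properties persist. Then Assumptions~\ref{ass:1}, \ref{ass:2}, and~\ref{ass:3} hold almost surely, with this $t_0$.
\end{proposition}

\begin{proof}
For fixed $\xi\in\mathbb C^d$, the matrix $V(t_0;\xi)$ is the image of the complexified derivatives $(\alpha^{(m)}_{\rho,j}(t_0))_{m\le r}$ under a linear bijection. So each $W(t_0;\ii k)$ is a nonzero polynomial in these derivatives and is almost surely nonzero. Matrices of size $(r+1)\times r$ and rank less than $r$ have codimension two. Hence, for derivatives outside a proper algebraic set, the common zeros $\xi$ of the coefficients of $L$ contain no hypersurface. The coefficients then have no common factor.

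Next consider the equations $\sum_{\rho,j}m_{\rho,j}(k)\hat\varphi_{\rho,j}(k)=0$, $k\in\K$, where
\[
m_{\rho,j}(k)=Q_{\rho,j}(\ii k)e^{-\ii k\cdot p_\rho}-Q'_{\rho,j}(\ii k)e^{-\ii k\cdot p'_\rho}
\]
with polynomials of degree at most $l$, and where some $m_{\rho,j}$ is not identically zero on $\Z^d$. In each variable, this multiplier satisfies a recurrence of order $2l+2$ with nonzero characteristic roots. So it cannot vanish on a whole lattice cube with $2l+2$ points per side. Choose more disjoint cubes in the positive orthant than there are real parameters in $(Q,Q',p,p')$. Each cube imposes a nontrivial linear condition on its own Fourier coefficients. Taking the union over all parameters leaves a semialgebraic set of positive codimension. Almost surely, therefore, no such system is satisfied for any $l$.

Since $\alpha^\star_\rho(t)\neq0$, this gives Assumptions~\ref{ass:1}(b), \ref{ass:2}(a), and~\ref{ass:3}(b). By \eqref{eq:PQ}, it also shows that the relations at $t_0$ lie in the left kernel of $V$. Hence $\mathcal N_{D+r}(t_0)=\R L$, and $\mathcal N_l(t_0)=\{0\}$ for $l<D+r$. These dimensions cannot increase near $t_0$, and $L$ is always a relation. Thus $t_0\in I_0$.
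\end{proof}

\begin{example}[Two accelerating waves]
Let $d=1$, $q=r=2$, and $\lambda_\rho=\dot\alpha_\rho/\alpha_\rho-\xi\dot p_\rho$. Then
\[
\frac{L}{\alpha_1\alpha_2}=(\lambda_2-\lambda_1)(\tau-\lambda_1)(\tau-\lambda_2)+\dot\lambda_1(\tau-\lambda_2)-\dot\lambda_2(\tau-\lambda_1).
\]
Generically $n=3$, so step~1 is an eigenvalue problem of size $9\times9$, whatever the profiles are. The cubic part $(\dot p_1-\dot p_2)\,\xi\,(\tau+\xi\dot p_1)(\tau+\xi\dot p_2)$ yields both velocities through one quadratic equation.
\end{example}

\begin{example}[Linear hyperbolic systems]
Let $d=1$, $\K=\Z\setminus\{0\}$, and $z^\star=\sum_\rho\varphi^\star_\rho(x-c_\rho t)$ with distinct speeds. Then $W$ is a nonzero multiple of $\xi^D$, and $L_0=\prod_\rho(\tau+c_\rho\xi)$ is the operator of \cite{SM,MSB}. By the second part of the preceding proof, Assumptions~\ref{ass:1} and~\ref{ass:2} hold for almost all profiles, so Theorem~\ref{thm:global}(a) applies to all nearby mean-free data. For $q\ge2$, Assumption~\ref{ass:3}(a) fails, and we make no claim about the unconstrained problem.
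\end{example}

\begin{example}[Crossing or reflection]
Let $z^\star=\varphi(x-t+1)+\varphi(x+t-1)$ for $t\in(0,2)$, where $\varphi$ is smooth, mean-free, and not a trigonometric polynomial. Theorem~\ref{thm:roots} applies and gives the speeds $\pm1$. However, the paths $\pm(t-1)$ and $\pm|t-1|$ define two inequivalent exact decompositions. For $\K=\Z\setminus\{0\}$, the only part of Assumptions~\ref{ass:1} and~\ref{ass:2} that fails is the injectivity of $\Lambda$. So this condition cannot be dropped from Theorem~\ref{thm:global}(a). A similar ambiguity is observed numerically in \cite[Sec.~5.2]{BSU21}.
\end{example}

\section{Summary}

A smooth sum of shifted modes satisfies a linear differential equation whose coefficients depend only on time. Under Assumption~\ref{ass:1}, this equation can be computed from the data, and its characteristic roots are the velocities. For data sufficiently close to a nondegenerate exact decomposition, the resulting reconstruction leads gradient descent to the global minimizer of the shifted POD problem. Under the generic Assumption~\ref{ass:3}, no norm bounds are needed.

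The method uses no guess for the paths, but it requires the frame sizes and admissible choices of $t_0$, $n$, $N$, $\omega$, $h$, and $\eta$. Our thresholds are not explicit, and the reconstruction differentiates the data to an order that grows with $r$. We have not tested it numerically. Quantitative conditioning estimates and transformations other than periodic shifts remain open.

\appendix
\section{Competitors with Rough Paths}

We represent each path coordinate by its cosine and sine. The Fourier coefficients of $\beta(\vartheta,\psi)$ then become polynomials in the state and in the Fourier coefficients of $\psi$. Besides the Tarski--Seidenberg theorem, we use four standard facts, see \cite[Prop.~2.9.10]{BCR} and \cite[Chs.~3, 6, 7]{vdD}.
\begin{itemize}
\item[(F1)] A semialgebraic set is a finite union of real-analytic images of spaces $\R^l$.
\item[(F2)] A semialgebraic family of nonempty sets has a semialgebraic selection.
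\item[(F3)] For each $l$, a semialgebraic function of one variable is $C^l$ outside a finite set.
\item[(F4)] In a semialgebraic family of finite sets, the cardinalities are bounded.
\end{itemize}
The first lemma uses the monotonicity argument from the Yomdin--Gromov parametrization \cite{Gro}. What matters is that its constant does not depend on the modes.

\begin{lemma}\label{lem:selection}
Given $N$ and $m$, there is $C_0$ with the following property. Let $\psi\in\X_N^r$ and $\eps>0$, and let $y$ be an $\X_N$-valued polynomial of degree at most $m$. Suppose that
\[
E=\{s\in[-1,1]:\ \|\beta(\vartheta,\psi)-y(s)\|\le\eps\text{ for some state }\vartheta\}
\]
has measure at least one. Then there are $s_0\in(-1,1)$ and a polynomial curve $\vartheta(s)$, regular at $s_0$, such that $e=\beta(\vartheta,\psi)-y$ satisfies $\|e^{(l)}(s_0)\|\le C_0\eps$ for $l\le m$.
\end{lemma}

\begin{proof}
By (F2), choose the state in the definition of $E$ as a semialgebraic function of $(s,y,\psi,\eps)$, and let $e$ be the resulting error. Remove from $E$ its boundary points, the points near which this function is not $C^{m+1}$ in $s$, and those near which some real coordinate of $e',\dots,e^{(m+1)}$ does not have constant sign in $\{-1,0,1\}$. By (F3) and (F4), the number of removed points is bounded independently of $(y,\psi,\eps)$. So there is an interval, of length bounded below, on which all coordinates of $e,\dots,e^{(m)}$ are monotone.

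If $|\phi|\le\eps$ and $\phi'$ is monotone on an interval, then $|\phi'|\le2\eps/\lambda$ at distance at least $\lambda$ from the endpoints, by the mean value theorem. Applying this $m$ times gives the bounds at the midpoint $s_0$. Finally, lift the paths to $\R^d$ and replace the state by its Taylor polynomial of degree $m$ at $s_0$. An arbitrarily small polynomial perturbation makes it regular at $s_0$.
\end{proof}

\begin{lemma}\label{lem:exact}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $\beta(\tilde\theta,\tilde\varphi)=z^\star$, where $\tilde\theta$ has continuous paths. After a gauge transformation and a permutation of frames of equal size, $\tilde\theta=\theta^\star$ and $\tilde\varphi_N=\varphi^\star_N$.
\end{lemma}

\begin{proof}
Let $I_1\subseteq I$ be a neighborhood of $t_0$ on which $W(t;\ii k)\ne0$ for $|k|\le N$. The set $Z$ of pairs of states with $\beta(\vartheta,\varphi^\star)=\beta(\tilde\vartheta,\tilde\varphi)$ is algebraic by Hilbert's basis theorem. One of its pieces in (F1) contains $(\theta^\star(t),\tilde\theta(t))$ for all $t$ in a set $E\subseteq I_1$ of positive measure.

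A smooth function that vanishes on $E$ vanishes to infinite order at the accumulation points of $E$. Therefore the reference curve has three properties on $E$. The amplitudes of each frame are linearly independent. No two paths differ by a constant modulo $2\pi$. For each $|k|\le N$, the functions $f_{\rho,j}(\cdot,\ii k)$ are linearly independent. These properties already hold on a finite nonempty set $E_0\subseteq E$. Polynomial interpolation in $\R^l$ gives an analytic curve $(\vartheta(s),\tilde\vartheta(s))$, $s\in\R$, in $Z$ through the corresponding points.

Lift the $2q$ paths along this curve, and group them into classes of paths with constant differences. Each class contains at most one reference frame. By analyticity, different classes have distinct velocities on some interval. There Lemma~\ref{lem:separation} shows that, within each class, the reference terms and the competing terms differ by a thin distribution in the co-moving frame. Apply functionals that vanish on thin distributions and are dual to the $\varphi^\star_{\rho,j}$. Each reference amplitude is then a linear combination of the competing amplitudes of its class, on this interval and hence on $\R$.

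Thus each of the $q$ classes with a reference frame contains at least one of the $q$ competing frames, and so exactly one. That frame has at least $r_\rho$ modes, and so exactly $r_\rho$, because the totals agree. After a permutation and a gauge transformation, $\tilde\vartheta=\vartheta$ along the curve. Hence $\beta(\theta^\star(t),\tilde\varphi-\varphi^\star)=0$ for $t\in E_0$, which gives $\tilde\varphi_N=\varphi^\star_N$.

After adding constant multiples of $2\pi$, we have $\tilde p=p^\star$ at one point of $E_0$. By Lemma~\ref{lem:snapshot} with $\psi=\varphi^\star_N$, we have $\tilde\theta=\theta^\star$ almost everywhere on the nonempty open set $\{|\tilde p-p^\star|_\infty<b_0\}$. By continuity, this set equals $\{\tilde p=p^\star\}$ and is closed. It is therefore all of $[0,T]$.
\end{proof}

\end{document}
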